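\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}

\title{Two-sided error bounds for stochastic\\ gradient descent:
A short proof of the\\ sharp rates by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of the stochastic gradient descent (SGD) method depends on how its
learning rates decay. For a quadratic problem and the learning rates
$\gamma n^{-\nu}$, Jentzen and von Wurstemberger proved essentially matching
upper and lower bounds for the mean square error, for all
$\gamma,\nu\in(0,\infty)$. We give a short self-contained proof of their
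theorem, in which the upper and the lower bounds come together from one
telescoping identity. The proof gives the exact order of the error for all
parameters, and so it also removes the $\varepsilon$ from their exponents.
\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD) is the standard method for training large
models in machine learning, and its performance depends on the choice of the
learning rates. Upper error bounds are available in great generality (cf., e.g.,
\cite{BM,BCN,Chung,JLMQ}). To decide whether they are sharp one needs lower
bounds. For a quadratic problem, Jentzen and von Wurstemberger \cite{JW}
obtained bounds of both kinds for all polynomially decaying learning rates
(cf.\ also the accounts in \cite[Section 7.2.3]{JKW} and
\cite[Section 4.3.6]{Weissmann}). The purpose of this article is to give a short
proof of their result, which we now recall.

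\begin{theorem}[{\cite[Theorem 1.1]{JW}}]\label{thm:intro}
Fix $d\in\N$, $\alpha,\gamma,\nu\in(0,\infty)$, and $\xi\in\R^d$, and write
$\norm{\cdot}$ for the Euclidean norm. Suppose that $X_1,X_2,\ldots$ are i.i.d.\
random vectors in $\R^d$ with $\E[\norm{X_1}^2]<\infty$ and
$\P(X_1=\E[X_1])<1$. For $\theta,x\in\R^d$ and $n\in\N$ define
\begin{gather}
F(\theta,x)=\tfrac{\alpha}{2}\norm{\theta-x}^2,
\qquad f(\theta)=\E[F(\theta,X_1)],\\
\Theta_0=\xi,\qquad
\Theta_n=\Theta_{n-1}-\tfrac{\gamma}{n^\nu}(\nabla_\theta F)(\Theta_{n-1},X_n),
\label{eq:sgd}
\end{gather}
and for $\varepsilon\in(0,\infty)$ and $i\in\{0,1\}$ define
\begin{equation}
r_{\varepsilon,i}=
\begin{cases}
\nu/2 &\colon \nu<1\\
\min\{1/2,\gamma\alpha+(-1)^i\varepsilon\} &\colon \nu=1\\
0 &\colon \nu>1.
\end{cases}
\end{equation}
Then $f$ has exactly one global minimizer $\vartheta$, and for each
$\varepsilon\in(0,\infty)$ there are $c_0,c_1,C_0,C_1\in(0,\infty)$ such that,
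for all $n\in\N$,
\begin{gather}
c_0n^{-r_{\varepsilon,0}}
\le\big(\E[\norm{\Theta_n-\vartheta}^2]\big)^{1/2}
\le c_1n^{-r_{\varepsilon,1}},\label{eq:strong}\\
C_0n^{-2r_{\varepsilon,0}}
\le\E[f(\Theta_n)]-f(\vartheta)
\le C_1n^{-2r_{\varepsilon,1}}.\label{eq:weak}
\end{gather}
\end{theorem}

We obtain Theorem~\ref{thm:intro} as part of Theorem~\ref{thm:main} below, which
contains all assertions of the main result \cite[Theorem 4.13]{JW}. It shows in
addition that the mean square error $e_n=\E[\norm{\Theta_n-\vartheta}^2]$ lies
between two positive multiples of
\begin{equation}\label{eq:rho}
\rho_n=
\begin{cases}
n^{-\nu} &\colon \nu<1\\
n^{-\min\{1,2\gamma\alpha\}} &\colon \nu=1,\ \gamma\alpha\ne1/2\\
n^{-1}\ln(n+1) &\colon \nu=1,\ \gamma\alpha=1/2\\
1 &\colon \nu>1.
\end{cases}
\end{equation}

Let us describe the argument. With $a_n=\gamma\alpha n^{-\nu}$ and $\sigma^2$ the
variance of $X_1$, the error satisfies $e_n=(1-a_n)^2e_{n-1}+\sigma^2a_n^2$. We
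multiply by weights $w_n$ which absorb the factor $(1-a_n)^2$, so that the
increments of $w_ne_n$ become $\sigma^2a_n^2w_n$. For slowly decaying learning
rates ($\nu<1$) the increments of $w_na_n$ are also of order $a_n^2w_n$. Hence
$w_ne_n$ and $w_na_n$ have the same order, and the weights cancel without ever
being estimated. For fast and very fast decaying learning rates ($\nu\ge1$) the
weights have the order of a power of $n$, and it only remains to sum powers.

In \cite{JW} the passage from the recursion to the theorem consists of six
separate estimates, an upper and a lower one for each of $\nu<1$, $\nu=1$, and
$\nu>1$. They rest on two inductive upper bounds, an explicit formula for $e_n$,
a lower bound for the last terms of that formula, approximations of the
exponential function, and several product estimates. The shortest other route
known to us goes through the two-sided form of Chung's lemma \cite{Chung}, for
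which Renlund \cite[Lemma 1]{Renlund} gives a concise proof by separate barrier
arguments for the upper and the lower limit. After a rescaling, that lemma covers
$\nu<1$ as well as $\nu=1$ with $\gamma\alpha>1/2$, and it even identifies the
limiting constants. The critical case calls for another rescaling (cf.\
\cite[Section 2.1]{Renlund}), and the remaining cases for a product estimate
(cf.\ \cite[Lemmas 2 and 3]{Renlund}). Of these steps we keep only the product
estimate. Chung's lemma and the rescalings are replaced by the fact that
inequalities between increments can be added (Lemma~\ref{lem:sum}).

Our contribution is this simplification; the individual tools are classical. The
weights are the usual summation factor for a linear recursion
\cite[Section 2.2]{GKP}, and Lemma~\ref{lem:sum} is a crude version of the
Stolz--Ces\`aro theorem. The idea of testing the recursion against a power of $n$
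goes back to Chung. The quotient in \eqref{eq:quotient} below appears in
\cite[Lemma 3.2]{JW}, where it serves for the upper bound only, and a limit
relation for closely related weighted sums is given in \cite[Lemma 2]{MPS}. The
orders in \eqref{eq:rho}, including the logarithm, are also familiar in
stochastic approximation (cf., e.g., \cite{BM,Chung,HL,MR,Renlund}). None of
these works is needed for the proofs below.

The article has two further sections. Section~\ref{sect:basic} fixes the notation
and derives the telescoping identity. Section~\ref{sect:estimates} treats the
cases $\nu<1$ and $\nu\ge1$ and collects the conclusions in
Theorem~\ref{thm:main}.

\section{Basic properties of the SGD method}
\label{sect:basic}

This section contains the probabilistic part of the proof. The formula for the
objective function and the recursion for the error are standard (cf.\
\cite[Lemma 2.4 and Proposition 2.6]{JW}); we include their derivations.

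\subsection{Setting}

\begin{setting}\label{setting}
Adopt the hypotheses and definitions of Theorem~\ref{thm:intro}, and write
$\langle\cdot,\cdot\rangle$ for the Euclidean scalar product. Put
$\vartheta=\E[X_1]$, $\sigma^2=\E[\norm{X_1-\vartheta}^2]\in(0,\infty)$, and
\begin{equation}
a_n=\gamma\alpha n^{-\nu}\quad(n\in\N),\qquad
e_n=\E[\norm{\Theta_n-\vartheta}^2]\quad(n\in\N_0).
\end{equation}
Fix $m\in\N$ with $a_m\le1/2$, and define $w_n=1$ for $n\le m$ and
\begin{equation}\label{eq:w}
w_n=\prod_{k=m+1}^n(1-a_k)^{-2}\qquad\text{for } n>m.
\end{equation}
\end{setting}

For positive sequences, $u_n\asymp v_n$ means that there are $c,C\in(0,\infty)$
with $cv_n\le u_n\le Cv_n$ for \emph{all} $n\in\N=\{1,2,\ldots\}$. This
equivalence relation is preserved by products, quotients, and partial sums.

\subsection{On the objective function}

\begin{lemma}\label{lem:f}
In Setting~\ref{setting} we have, for all $\theta,x\in\R^d$,
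\begin{gather}
f(\theta)=\tfrac{\alpha}{2}\norm{\theta-\vartheta}^2+\tfrac{\alpha}{2}\sigma^2,
\label{eq:f}\\
(\nabla f)(\theta)=\alpha(\theta-\vartheta),\qquad
(\nabla_\theta F)(\theta,x)=\alpha(\theta-x).\label{eq:grad}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
In the expansion of $\norm{(\theta-\vartheta)-(X_1-\vartheta)}^2$ the mixed term
has mean zero. This gives \eqref{eq:f}, and differentiation gives
\eqref{eq:grad}.
\end{proof}

\subsection{On a telescoping identity for the SGD process}

\begin{lemma}\label{lem:e}
In Setting~\ref{setting} we have $e_n\in(0,\infty)$ for all $n\in\N$, and
\begin{equation}\label{eq:telescope}
w_ne_n-w_{n-1}e_{n-1}=\sigma^2a_n^2w_n\qquad\text{for all } n>m.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:e}]
By \eqref{eq:sgd} and \eqref{eq:grad}, for all $n\in\N$,
\begin{equation}
\Theta_n-\vartheta=(1-a_n)(\Theta_{n-1}-\vartheta)+a_n(X_n-\vartheta).
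\end{equation}
Thus $\Theta_{n-1}$ is an affine function of $X_1,\ldots,X_{n-1}$, so it is square
integrable and independent of the centered vector $X_n-\vartheta$. Taking mean
squares yields
\begin{equation}
e_n=(1-a_n)^2e_{n-1}+\sigma^2a_n^2\in(0,\infty).
\end{equation}
For $n>m$, multiply by $w_n$ and use $(1-a_n)^2w_n=w_{n-1}$.
\end{proof}

\section{Two-sided error estimates for the SGD method}
\label{sect:estimates}

We first sum \eqref{eq:telescope} by means of Lemma~\ref{lem:sum}. The order of
the resulting sum is then found in Proposition~\ref{prop:slow} for $\nu<1$ and in
Proposition~\ref{prop:fast} for $\nu\ge1$.

\subsection{On the summation of increments}

\begin{lemma}\label{lem:sum}
Let $(u_n)_{n\in\N}$ and $(v_n)_{n\in\N}$ be positive sequences such that
$(u_n-u_{n-1})/v_n$ converges to some $L\in(0,\infty)$. Then
$u_n\asymp\sum_{k=1}^nv_k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
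With $c=L/2$ and $C=2L$ there is $N\in\N$ such that
\begin{equation}\label{eq:increments}
cv_k\le u_k-u_{k-1}\le Cv_k\qquad\text{for all } k>N.
\end{equation}
Decrease $c>0$ and increase $C$ so that
$c\sum_{k=1}^nv_k\le u_n\le C\sum_{k=1}^nv_k$ for the finitely many $n\le N$.
Adding \eqref{eq:increments} for $k=N+1,\ldots,n$ to the bounds for $u_N$ extends
this to every $n>N$.
\end{proof}

In Setting~\ref{setting}, Lemma~\ref{lem:e} allows us to take $u_n=w_ne_n$ and
$v_n=a_n^2w_n$. For all values of the parameters we thus obtain
\begin{equation}\label{eq:key}
w_ne_n\asymp\sum_{k=1}^na_k^2w_k.
\end{equation}

\subsection{Error estimates for slowly decaying learning rates}

\begin{prop}\label{prop:slow}
In Setting~\ref{setting} suppose that $\nu<1$. Then $e_n\asymp n^{-\nu}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We have $a_{n-1}/a_n=(1-1/n)^{-\nu}=1+O(1/n)$, which is $1+o(a_n)$ because
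$\nu<1$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:quotient}
\frac{w_na_n-w_{n-1}a_{n-1}}{a_n^2w_n}
=\frac{1-(1-a_n)^2(1+o(a_n))}{a_n}
=2-a_n+o(1)\longrightarrow2.
\end{equation}
Lemma~\ref{lem:sum} and \eqref{eq:key} give
$w_na_n\asymp\sum_{k=1}^na_k^2w_k\asymp w_ne_n$. Now divide by $w_n$.
\end{proof}

\subsection{Error estimates for fast and very fast decaying learning rates}

\begin{prop}\label{prop:fast}
In Setting~\ref{setting} suppose that $\nu\ge1$. Then $e_n\asymp\rho_n$, where
$\rho_n$ is given by \eqref{eq:rho}.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Since $|\ln(1-x)+x|\le x^2$ for $x\in[0,1/2]$ and $\sum_ka_k^2<\infty$, taking
logarithms in \eqref{eq:w} gives
\begin{equation}
\ln w_n=2\gamma\alpha\sum_{k=1}^nk^{-\nu}+O(1).
\end{equation}
If $\nu>1$, then $w_n\asymp1$, and \eqref{eq:key} gives
$e_n\asymp\sum_{k=1}^na_k^2\asymp1$. If $\nu=1$, then
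$\sum_{k=1}^nk^{-1}=\ln n+O(1)$ shows that $w_n\asymp n^{2\gamma\alpha}$, and
\eqref{eq:key} gives
\begin{equation}
e_n\asymp n^{-2\gamma\alpha}\sum_{k=1}^nk^{2\gamma\alpha-2}.
\end{equation}
By comparison with an integral, the last sum has the order $n^{2\gamma\alpha-1}$,
$\ln(n+1)$, or $1$ according as $2\gamma\alpha$ is greater than, equal to, or less
than $1$.
\end{proof}

\subsection{Main result}

Items (i)--(iii) and (v) of the next theorem together form
\cite[Theorem 4.13]{JW}. Item (iv) is the sharper statement announced in the
introduction.

\begin{theorem}\label{thm:main}
In Setting~\ref{setting}, with $\rho_n$ given by \eqref{eq:rho}, the following
statements hold.
\begin{enumerate}[(i)]
\item For all $\theta\in\R^d$ we have
$f(\theta)=\frac{\alpha}{2}\norm{\theta-\vartheta}^2+\frac{\alpha}{2}\sigma^2$,
and $\vartheta=\E[X_1]$ is the only global minimizer of $f$.

\item For all $\theta\in\R^d$ we have
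$\langle\theta-\vartheta,(\nabla f)(\theta)\rangle
=\alpha\norm{\theta-\vartheta}^2$ and
$\norm{(\nabla f)(\theta)}=\alpha\norm{\theta-\vartheta}$.

\item For all $\theta\in\R^d$ we have
$\E[\norm{(\nabla_\theta F)(\theta,X_1)-(\nabla f)(\theta)}^2]=\alpha^2\sigma^2$.

\item We have
$\E[f(\Theta_n)]-f(\vartheta)
=\frac{\alpha}{2}\,\E[\norm{\Theta_n-\vartheta}^2]\asymp\rho_n$.

\item For each $\varepsilon\in(0,\infty)$ there are
$c_0,c_1,C_0,C_1\in(0,\infty)$ such that \eqref{eq:strong} and \eqref{eq:weak}
hold for all $n\in\N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Items (i)--(iii) are read off from Lemma~\ref{lem:f}. Item (iv) follows from (i)
and Propositions~\ref{prop:slow} and~\ref{prop:fast}. By (iv), item (v) amounts
to the existence of $c,C\in(0,\infty)$ with
\begin{equation}
cn^{-2r_{\varepsilon,0}}\le\rho_n\le Cn^{-2r_{\varepsilon,1}}
\qquad\text{for all } n\in\N.
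\end{equation}
If $(\nu,\gamma\alpha)\ne(1,1/2)$, then $\rho_n=n^{-p}$ with
$2r_{\varepsilon,1}\le p\le2r_{\varepsilon,0}$, so we may take $c=C=1$. If
$(\nu,\gamma\alpha)=(1,1/2)$, the requirement reads
$c\le\ln(n+1)\le Cn^{2\varepsilon}$, which holds with $c=\ln2$ and $C$ large
enough.
\end{proof}

\end{document}
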